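\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{{\rm E}}
\newcommand{\tr}{{\rm tr}}
\newcommand{\TL}{{\rm TL}}
\newcommand{\cA}{{\cal A}}
\newcommand{\cN}{{\cal N}}
\newcommand{\cD}{{\cal D}}
\newcommand{\cJ}{{\cal J}}
\newcommand{\Op}{O_{\prec}}

\title{Corrected Prior Intensified Information Criterion\\ in Fixed and Proportional Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The prior intensified information criterion (PIIC) estimates the risk of a Bayesian predictive distribution whose log-prior is of the order of the sample size $n$, and it charges a penalty for selecting hyper-parameters. Its theory holds the parameter dimension $p$ fixed. We show that the selection penalty lacks a term of order one, and that the criterion can have a bias of order $n$ when $p$ is proportional to $n$. We then give a corrected criterion. Its bias for the total risk after selection is $O(n^{-1+\varepsilon})$ at a non-degenerate interior optimum, and $O(n^{-1/2+\varepsilon})$ if the optimum may lie on the boundary. This holds for regular models of fixed dimension, with smooth or Laplace priors. It also holds for linear and logistic regression with smooth strongly log-concave priors and $p$ of order $n$, without Gaussian covariates or correct specification. The main tool is a bound, to all orders, on the response of the predictive distribution to the deletion of blocks of data.
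\end{abstract}

\section{Introduction}
\label{sec1}
Since \citet{Aka73}, an information criterion has been expected to have vanishing bias on the scale of the total log-likelihood, where one parameter costs one unit. For Bayesian prediction, the WAIC of \citet{Wat10} achieves this when the influence of the prior dies out. \citet{Nin21} retained that influence by using the intensified prior $\pi(\theta;\xi)^{n/n_0}$, where $\theta\in\mathbb{R}^p$ is the parameter, $\xi\in\mathbb{R}^q$ is the hyper-parameter and $n_0$ is a constant. Let $f(\cdot\mid z_1,\ldots,z_n;\xi)$ be the predictive density, and let
\[
\TL(\xi)=-\sum_{i=1}^n\log f(z_i\mid z_1,\ldots,z_n;\xi)
\]
be its training loss. Theorems 1 and 2 of that paper give the bias of $\TL(\xi)$ as a trace $\tr(I_1^{-1}I_2)$ of information matrices, and the PIIC adds an estimate of this trace to $\TL(\xi)$. The final result, Theorem 3, states that the bias becomes
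\begin{align}
\tr(I_1^{-1}I_2)+\tr(J_1^{-1}J_2)
\label{old}
\end{align}
when $\xi$ is chosen by minimizing the PIIC. Here $J_1$ and $J_2$ are the information matrices for $\xi$.

Two problems remain. The first is that \eqref{old} is not in general the bias. Take the model ${\rm N}(\theta,1)$ and the prior ${\rm N}(\xi,1/(n\lambda))$. The selected $\xi$ is the sample mean, and so is the center of the predictive distribution. The bias therefore tends to $1$, while \eqref{old} equals $1+1/(1+\lambda)$. The reason is that an observation moves the selected $\xi$ both through its own term in the criterion and, by way of the posterior, through all the other terms. Formula \eqref{old} counts only the former.

The second problem is the dimension. The PIIC is meant for data in which $n$ is not much larger than $p$, but it is derived for fixed $p$. We will see that its bias can be of order $n$ when $p/n$ has a positive limit. Moreover, \eqref{old} presupposes a unique interior optimum for $\xi$, and for fixed $p$ the scale of a normal or Laplace prior never has one. It can have one when $p$ is proportional to $n$. A theory for selecting prior scales should thus cover this regime, where a correction of order one must be separated from an optimism of order $n$.

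Several earlier results are close. \citet{IbaY22} adapt a posterior covariance penalty to strong priors with $\xi$ fixed, and \citet{KakN25} carry the PIIC over to the generalized fused lasso. \citet{TibR19} study the additional optimism due to tuning in normal means and ridge problems. For fixed dimension, \citet{DaeHH26} derive the linear expansion of a tuned estimator. Their expansion already contains the indirect effect just described, and the constant in our Theorem \ref{th3} can be anticipated from it. For proportional dimension, \citet{HasMRT22} show that cross-validation tunes ridge regression optimally to first order, that is, up to $o(n)$ on our scale. For smooth point estimators with a fixed penalty, \citet{ZouRM26} bound the total bias of leave-one-out cross-validation by a power of $\log n$, and \citet{Pin26} computes the variance of cross-validation. \citet{SaeS26} find limiting posterior marginals in generalized linear models. We know of no earlier criterion shown to have total bias $o(1)$ for Bayesian prediction in such models after selection of the prior.

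The results of this paper are the following.
\begin{itemize}
\item We define a criterion from the effects of deleting one or two observations. Under a stability condition, its bias after selection is $O(n^{-1+\varepsilon})$ at an interior optimum and $O(n^{-1/2+\varepsilon})$ in general (Theorem \ref{th1}).
\item We prove the stability condition for generalized linear models with $p=O(n)$, allowing misspecification and dependent, non-Gaussian covariate components (Theorem \ref{th2}).
\item We prove it for regular models of fixed dimension as well. This recovers the two fixed-$\xi$ formulas of \citet{Nin21} for actual expectations, rather than means of weak limits, and supplies the term missing from \eqref{old} (Theorem \ref{th3}).
\end{itemize}

Some comments on scope and sources are in order. We assume more smoothness and more moments than \citet{Nin21}, and we treat Laplace priors only for fixed $p$. The criterion combines Bayesian cross-validation \citep{GelDC92}, a sample-size correction in the spirit of \citet{Bur89}, and a Newton step, as in \citet{RadM20}, applied to the nested cross-validation of \citet{Sto74}. The proofs use the doubling identity of \citet{Mar27}, the dyadic decomposition of \citet{BouKZ20}, and the leave-one-out linearization of \citet{ElK13}, which we run along a dynamics as in \citet{MaWCC20}.

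Section \ref{sec2} sets out the assumptions and the ingredients of the criterion. Section \ref{sec3} derives the three theorems. Section \ref{sec4} gives examples, Section \ref{sec5} treats inverse probability weighting, and Section \ref{sec6} concludes.

\section{Preparation}
\label{sec2}
\subsection{Model and assumption}
Let $z_0,z_1,\ldots$ be i.i.d. Their distribution need not belong to the model. The distribution, the model and $p$ may depend on $n$. The hyper-parameter ranges over a fixed compact convex set $\Xi\subset\mathbb{R}^q$, which has a fixed bounded open neighborhood $\Xi^+$. Put $\psi(z,\theta)=-\log f(z\mid\theta)$, $\psi_m=\psi(z_m,\cdot)$ and $\rho=-n_0^{-1}\log\pi$. For a finite index set $S$ and $i\notin S$, define
\[
\Phi(S)=-\log\int\exp\Big\{-\sum_{m\in S}\psi_m(\theta)-n\rho(\theta;\xi)\Big\}{\rm d}\theta,
\qquad \ell_i(S)=\Phi(S\cup i)-\Phi(S).
\]
Then $\ell_i(S)$ is the negative log predictive density at $z_i$ given the data in $S$. The factor $n$ in front of $\rho$ does not change with $S$. We often suppress $\xi$. We write $[m]=\{1,\ldots,m\}$ and $R_m=\E\,\ell_0([m])$, and $\E_T$ denotes integration over $(z_m)_{m\in T}$.

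Adapting a notation of \citet{ErdKY13}, we write $X\prec\sigma$ or $X=\Op(\sigma)$ if
\[
\|X\|_r\equiv(\E|X|^r)^{1/r}\le K_{r,\varepsilon}\,n^{\varepsilon}\sigma\qquad\text{for all }r\ge1,\ \varepsilon>0,
\]
uniformly in the indices and deterministic parameters of $X$. Such bounds are preserved by products, conditional expectations and maxima over polynomially many indices. By the Sobolev inequality, a bound that holds for a function and its gradient at each $\xi\in\Xi^+$ also holds for its supremum over $\Xi$. An event is \emph{overwhelming} if its complement has probability $O(n^{-K})$ for every $K$. If $X\prec n^K$ and $\sigma\ge n^{-K}$ for some $K$, it suffices to verify $X\prec\sigma$ on an overwhelming event.

Let $F(S)$ be a symmetric function of $(z_m)_{m\in S}$, possibly depending also on $\xi$ and on one observation outside $S$. Put $D_TF(S)=F(S)-F(S\setminus T)$. We call $F$ \emph{stable} if there is $\eta>0$ such that, for each $k\ge0$,
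\begin{align}
D_{T_1}\cdots D_{T_k}F(S)\prec\prod_{b=1}^k(|T_b|/n)^{1/2}
\label{stable}
\end{align}
for $\xi\in\Xi^+$ and disjoint blocks $T_b\subset S$ with $|S\setminus\bigcup_bT_b|\ge(1-\eta)n$ and $|S|\le(1+\eta)n$. The general theorem uses two conditions.
\begin{itemize}
\item[(A1)] The loss $\ell_0$ is $C^\infty$ in $\xi$, and it and all its $\xi$-derivatives are stable.
\item[(A2)] There is $\kappa>0$ such that, for large $n$, every $F$ with $\|F-R_n\|_{C^2(\Xi)}\le\kappa$ has a minimizer $\xi_F$ satisfying $F(\xi)-F(\xi_F)\ge\kappa|\xi-\xi_F|^2$ on $\Xi$.
\end{itemize}
Let $\xi_n^*$ be the minimizer of $R_n$. Condition (A2) holds if $R_n$ converges in $C^2$ to a function with a unique minimizer, interior or not, at which the Hessian is positive definite. Indeed, $F$ is then strongly convex near that point and exceeds its minimum by a fixed margin elsewhere. It holds trivially if $\Xi$ is a single point.

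We will prove (A1) in two settings. In the high-dimensional one, $z=(y,x)$, $\theta$ ranges over $\mathbb{R}^p$ with $p\le Kn$, and no constant depends on $n$.
\begin{itemize}
\item[(H1)] We have $\psi(z,\theta)=\varphi(y,x^\top\theta)$, where $\varphi(y,\cdot)$ is convex and $C^\infty$ and $|\partial_u^k\varphi(y,u)|\le K_k$ for $k\ge2$. All moments of $\varphi(y,0)$ and $\partial_u\varphi(y,0)$ are bounded.
\item[(H2)] For every $r$ and every unit vector $v$, $\|x^\top v\|_r\le K_r$.
\item[(H3)] The function $\rho$ is $C^\infty$ on $\mathbb{R}^p\times\Xi^+$, and $\nabla_\theta^2\rho\succeq\kappa I$ for some $\kappa>0$. For each multi-index $a$ and each $k\ge2$, the vector $\partial_\xi^a\nabla_\theta\rho(0;\xi)$ and the $k$-linear form $\partial_\xi^a\nabla_\theta^k\rho(\theta;\xi)$ are bounded in Euclidean and operator norm, respectively.
\end{itemize}
Linear and logistic regression with one normal prior variance for each of $q$ groups of coefficients are examples. In the fixed-dimensional setting, the distribution and the model do not depend on $n$.
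\begin{itemize}
\item[(F1)] The parameter set $\Theta$ is compact and $\psi(z,\cdot)$ is $C^\infty$ on a neighborhood of $\Theta$. Each of its $C^M$ norms there has all moments.
\item[(F2)] The function $\rho$ is continuous. On each closed orthant of the first $p'\ge0$ coordinates, it agrees with a $C^\infty$ function of $(\theta,\xi)$.
\item[(F3)] For each $\xi$ in the closure of $\Xi^+$, $\E\psi+\rho$ has a unique minimizer $\theta_\xi^*$, interior to $\Theta$. The inactive set $\cJ=\{j\le p':\theta^*_{\xi,j}=0\}$ does not depend on $\xi$. At $\theta_\xi^*$, the derivatives in both directions of each inactive coordinate are positive, and the Hessian $I_1$ in the other, active, coordinates is positive definite.
\end{itemize}

\subsection{Information criterion}
\label{sec2_2}
Let $G(S)=\E_0\ell_0(S)$ and $C(S)=\sum_{i\in S}\ell_i(S\setminus i)$ be the risk per observation and the cross-validation loss. When $S$ is omitted, $S=[n]$. Let $\hat\xi$ minimize $C$ over $\Xi$; all minimizers are chosen measurably. Our target is $\E\{nG(\hat\xi)\}$, the total risk of the predictive distribution that is actually used. Other selection rules are covered in Theorem \ref{th1}.

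Put $c_i=\ell_i([n]\setminus i)$ and $h_{ij}=D_iD_j\Phi([n])$ for $i\ne j$. Both are functionals of the full-data posterior:
\[
c_i=\log\E_{\rm post}(e^{\psi_i}),\qquad h_{ij}=c_i+c_j-\log\E_{\rm post}(e^{\psi_i+\psi_j}).
\]
The symmetry $h_{ij}=h_{ji}$ says that $z_i$ affects the prediction of $z_j$ exactly as much as $z_j$ affects that of $z_i$. We will rely on this property of Bayesian prediction. Define
\begin{align}
\Delta_i=D_iC=c_i+\sum_{j\ne i}h_{ij},\qquad b_1=\frac1n\sum_{i\ne j}h_{ij}.
\label{b1}
\end{align}
Let $d_i$ minimize
\[
M_i(d)=\nabla(C-\Delta_i)(\hat\xi)^\top d+\tfrac12d^\top\nabla^2C(\hat\xi)\,d
\]
subject to $\hat\xi+d\in\Xi$ and $|d|\le n^{-1/2}$. This is a Newton step toward the value that would be selected without $z_i$. With all derivatives taken in $\xi$ at $\hat\xi$, set
\begin{align}
b_2=\sum_{i=1}^n(\nabla c_i-n^{-1}\nabla C)^\top d_i .
\label{b2}
\end{align}

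\section{Main result}
\label{sec3}
\subsection{Sums of deletion effects}
\label{sec3_1}
Under (A1) we have $h_{ij}\prec n^{-1/2}$, so the triangle inequality gives only $\Delta_i\prec n^{1/2}$. To obtain the cancellation that we need, we show that the operators
\[
\cA F(S)=n\,\E_j\{F(S\cup j)-F(S)\}\quad(z_j\text{ new}),\qquad \cN F(S)=\sum_{j\in S}D_jF(S)
\]
preserve stability. We use the following consequence of the inequality of \citet{Bur73}: martingale differences $X_j$ satisfy
\begin{align}
\Big\|\sum_jX_j\Big\|_r\le K_r\Big(\sum_j\|X_j\|_r^2\Big)^{1/2}\qquad(r\ge2).
\label{burk}
\end{align}
Let $F$ be stable with constant $\eta$. Fix blocks $T_1,\ldots,T_k$, put $\bar F=D_{T_1}\cdots D_{T_k}F$, and let $\sigma$ be the right side of \eqref{stable}.

For $\cA$, let $S$ and the blocks be admissible for $\eta/2$. Add $m$ new observations to $S$, and let $a(m)$ be the expectation of $\bar F$ over them. For $m,2s\le\eta n/2$, stability gives $a(m)\prec\sigma$ and, with two further blocks of size $s$,
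\[
a(2s)-2a(s)+a(0)\prec\sigma s/n .
\]
Choose $t$ with $\eta n/4<2^t\le\eta n/2$ in the identity
\[
a(1)-a(0)=2^{-t}\{a(2^t)-a(0)\}-\sum_{u=0}^{t-1}2^{-u-1}\{a(2^{u+1})-2a(2^u)+a(0)\}.
\]
There are $O(\log n)$ terms, each $\Op(\sigma/n)$. Hence $\cA\bar F\prec\sigma$. Since $\cA$ commutes with the $D_{T_b}$, the function $\cA F$ is stable.

For $\cN$, let $S$ and the blocks be admissible for $\eta/4$. We first prove that, for $W\subset S\setminus\bigcup_bT_b$,
\begin{align}
\sum_{j\in W}D_j\bar F(S)\prec\sigma(|W|/n)^{1/2}.
\label{partial}
\end{align}
Splitting $W$ into boundedly many parts, we may assume $|W|\le\eta n/4$. The terms $\E_jD_j\bar F(S)=n^{-1}\cA\bar F(S\setminus j)$ contribute $\Op(\sigma|W|/n)$. The remaining terms $F_j=(1-\E_j)D_j\bar F(S)$ satisfy $F_j\prec\sigma n^{-1/2}$ and, for $T\subset W\setminus j$,
\[
(1-\E_T)F_j=(1-\E_T)(1-\E_j)D_TD_j\bar F(S)\prec\sigma|T|^{1/2}/n.
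\]
Order $W$ and cut it into consecutive cells of length $2^u$, the last possibly shorter. Do this for $u=0,\ldots,t$, where now $t=\lceil\log_2|W|\rceil$. Let $F_j^u$ be $F_j$ integrated over the other members of the level-$u$ cell of $j$. Then $F_j^0=F_j$ and $F_j^u-F_j^{u+1}\prec\sigma2^{u/2}/n$.

Given the data outside a level-$u$ cell, the differences $F_j^u-F_j^{u+1}$ for $j$ in that cell are independent and centered. By \eqref{burk} their sum is $\Op(\sigma2^u/n)$. There are at most $2|W|/2^u$ cells, so each level contributes $\Op(\sigma|W|/n)$. Finally, the $F_j^t$ are independent and centered given the data outside $W$, so their sum is $\Op(\sigma(|W|/n)^{1/2})$. This proves \eqref{partial}. Now
\[
D_{T_1}\cdots D_{T_k}\cN F(S)=\sum_{j\in S\setminus\bigcup_bT_b}D_j\bar F(S)+\sum_{b=1}^k\sum_{j\in T_b}D_j\Big(\prod_{b'\ne b}D_{T_{b'}}\Big)F(S),
\]
and each sum over $j$ is $\Op(\sigma)$ by \eqref{partial}, applied with $k$ or $k-1$ blocks. We have proved the following.

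\begin{lemma}
\label{lem1}
If $F$ is stable, then so are $\cA F$ and $\cN F$.
\end{lemma}

We apply this under (A1). Let $Y=\cN G$, and regard $b_1$ as the function $S\mapsto n^{-1}\sum_{i\ne j\in S}D_iD_j\Phi(S)$. Differences of $\Phi$ commute, and $\sum_{j\ne k}D_jD_k=\cN^2-\cN$. Therefore
\begin{align}
D_iC=(1+\cN)\ell_i,\quad nD_iG=\cA\ell_i,\quad nD_iY=(1+\cN)\cA\ell_i,\quad nD_ib_1=(\cN+\cN^2)\ell_i,
\label{four}
\end{align}
where the right sides are evaluated at $[n]\setminus i$. By Lemma \ref{lem1}, all four are $\Op(1)$.

The $i$th Doob martingale difference of a statistic $F$ has norm at most $2\|D_iF\|_r$, so \eqref{burk} turns these bounds into concentration bounds. The means are
\[
\E C=nR_{n-1},\quad \E G=R_n,\quad \E Y=n(R_n-R_{n-1}),\quad \E b_1=(n-1)(R_{n-1}-R_{n-2}).
\]
The first and second differences of $m\mapsto R_m$ are $n^{-1}\E\cA\ell_0\prec n^{-1}$ and $n^{-2}\E\cA^2\ell_0\prec n^{-2}$. Every step also applies to derivatives in $\xi$, which gives the next lemma.

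\begin{lemma}
\label{lem2}
Under (A1), the following bounds hold in $C^k(\Xi)$ for every $k$:
\begin{gather*}
c_i,\ \Delta_i,\ nD_iG,\ Y,\ b_1\prec1,\qquad \E(C/n-G),\ \E(Y-b_1)\prec n^{-1},\\
C/n-R_n,\ \ G-R_n,\ \ Y-\E Y,\ \ b_1-\E b_1\prec n^{-1/2}.
\end{gather*}
\end{lemma}

\subsection{Evaluation of penalty for selected hyper-parameters}
\label{sec3_2}
Assume (A1) and (A2). We show that $b_1(\hat\xi)+b_2$ corrects the bias of $C(\hat\xi)$. Let $\hat\xi_{-i}$ minimize $C([n]\setminus i)=C-\Delta_i$; it is a function of the data without $z_i$.

By Lemma \ref{lem2}, condition (A2) applies to $C/n$ and to all $(C-\Delta_i)/n$ on an overwhelming event. If a function grows quadratically with constant $\kappa$ from its minimizer, then adding a $\Lambda$-Lipschitz function moves the minimizer by at most $\Lambda/\kappa$. Hence
\[
\hat\xi-\xi_n^*\prec n^{-1/2},\qquad d_i^*\equiv\hat\xi_{-i}-\hat\xi\prec n^{-1}.
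\]

Next we compare $d_i$ with $d_i^*$. Since $\nabla^3C\prec n$, on an overwhelming event every feasible $d$ satisfies $M_i(d)\ge\kappa n|d|^2/2-|\nabla\Delta_i(\hat\xi)||d|$. As $M_i(d_i)\le M_i(0)=0$, we get $d_i\prec n^{-1}$. The function $r_i(d)=(C-\Delta_i)(\hat\xi+d)-M_i(d)$ has gradient at most $\Op(1)(n|d|^2+|d|)$, which is $\Op(n^{-1})$ between $d_i$ and $d_i^*$. On an overwhelming event $d_i^*$ is feasible, so $M_i(d_i)\le M_i(d_i^*)$ and
\[
\kappa n|d_i-d_i^*|^2\le(C-\Delta_i)(\hat\xi+d_i)-(C-\Delta_i)(\hat\xi+d_i^*)\le r_i(d_i)-r_i(d_i^*).
\]
It follows that $d_i-d_i^*\prec n^{-2}$. We also have $b_2\prec1$.

Put $\bar c_i=c_i-G([n]\setminus i)$. Then $nG-C=Y-\sum_i\bar c_i$ identically in $\xi$. Also $\E\,\bar c_i(\hat\xi_{-i})=0$, because $\hat\xi_{-i}$ does not involve $z_i$. This yields the exact formula
\[
\E\{nG(\hat\xi)-C(\hat\xi)\}=\E Y(\hat\xi)+\E\sum_{i=1}^n\{\bar c_i(\hat\xi_{-i})-\bar c_i(\hat\xi)\}.
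\]
Each summand is $\nabla\bar c_i(\hat\xi)^\top d_i+\Op(n^{-2})$. With $V=\nabla(C/n-G)$, we have $\nabla\bar c_i=\nabla c_i-n^{-1}\nabla C+V+\Op(n^{-1})$. Thus
\begin{align}
\E\{nG(\hat\xi)-C(\hat\xi)-b_1(\hat\xi)-b_2\}=\E\{(Y-b_1)(\hat\xi)\}+\E\Big\{V(\hat\xi)^\top\sum_id_i\Big\}+\Op(n^{-1}).
\label{rem}
\end{align}
By Lemma \ref{lem2}, $\nabla(Y-b_1)\prec n^{-1/2}$. Replacing $\hat\xi$ by $\xi_n^*$ in the first term on the right therefore costs $\Op(n^{-1})$, and at $\xi_n^*$ the mean is $\Op(n^{-1})$. The second term is $\Op(n^{-1/2})$, since $V\prec n^{-1/2}$. It vanishes if $\Xi$ is a point.

Suppose that $\xi_n^*$ stays away from the boundary of $\Xi$. Then, on an overwhelming event, $\nabla C(\hat\xi)=0$, $\nabla^2C(\hat\xi)\succeq2\kappa nI$ and $d_i=(\nabla^2C)^{-1}\nabla\Delta_i$. Since $\sum_i\Delta_i=C+nb_1$,
\[
\sum_id_i=\{n^{-1}\nabla^2C(\hat\xi)\}^{-1}\nabla b_1(\hat\xi)=\delta_n+\Op(n^{-1/2}),
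\]
where $\delta_n=\{\nabla^2R_n(\xi_n^*)\}^{-1}\E\nabla b_1(\xi_n^*)\prec1$ is deterministic. In addition, $V(\hat\xi)=V(\xi_n^*)+\Op(n^{-1})$ and $\E V(\xi_n^*)\prec n^{-1}$. The second term in \eqref{rem} is then $\Op(n^{-1})$ too.

Finally, let $\tilde\xi$ minimize $C+Q$, where the random function $Q$ has Lipschitz constant $\Op(1)$ on an overwhelming event. Then
\begin{align}
\tilde\xi-\hat\xi\prec n^{-1},\qquad 0\le C(\tilde\xi)-C(\hat\xi)\prec n^{-1},
\label{other}
\end{align}
the latter because $C(\tilde\xi)-C(\hat\xi)\le Q(\hat\xi)-Q(\tilde\xi)$. Since $\nabla(nG-C)\prec n^{1/2}$, we obtain $nG(\tilde\xi)-nG(\hat\xi)\prec n^{-1/2}$. This completes the proof of the following theorem.

\begin{theorem}
\label{th1}
Assume (A1) and (A2), and define $b_1$ and $b_2$ by \eqref{b1} and \eqref{b2}. Then $b_1(\hat\xi),b_2\prec1$, and for every $\varepsilon>0$,
\[
\E\{nG(\hat\xi)\}-\E\{C(\hat\xi)+b_1(\hat\xi)+b_2\}=O(n^{-1/2+\varepsilon}).
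\]
The error is $O(n^{-1+\varepsilon})$ if $\xi_n^*$ is bounded away from the boundary of $\Xi$, or if $\Xi$ is a point. The bound $O(n^{-1/2+\varepsilon})$ also holds for the target $\E\{nG(\tilde\xi)\}$, for any $\tilde\xi$ as above.
\end{theorem}

Accordingly, we define the corrected criterion as
\[
{\rm cPIIC}=C(\hat\xi)+b_1(\hat\xi)+b_2 .
\]
In the interior case it equals, on an overwhelming event,
\begin{align}
\sum_ic_i+\frac1n\sum_{i\ne j}h_{ij}+\tr\Big\{(\nabla^2C)^{-1}\sum_i\nabla c_i\nabla c_i^\top\Big\}+\tr\Big\{(\nabla^2C)^{-1}\sum_{i\ne j}\nabla h_{ij}\nabla c_i^\top\Big\},
\label{explicit}
\end{align}
evaluated at $\hat\xi$. The first trace corresponds to the selection penalty in \eqref{old}. The second is the effect transmitted through the posterior.

\subsection{Stability in proportional dimension}
\label{sec3_3}
We now derive (A1) from (H1)--(H3), by coupling the posteriors for all subsamples and all $\xi$ through one Brownian motion. Let $X$ have rows $x_0^\top,\ldots,x_{2n}^\top$, and put $\varphi_m=\varphi(y_m,\cdot)$. Three facts will be used repeatedly.
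\begin{itemize}
\item[(a)] If $|v|\prec\sigma$ and $v$ is independent of $z_m$, then $x_m^\top v\prec\sigma$.
\item[(b)] The operator norm satisfies $\|X\|\prec n^{1/2}$.
\item[(c)] If $\dot v_\tau=-H_\tau v_\tau+F_\tau$, $v_0=0$, $H_\tau\succeq\kappa I$ and $F_\tau\prec\sigma$ uniformly in $\tau$, then $v_\tau\prec\sigma$ uniformly in $\tau$.
\end{itemize}
Fact (a) is (H2) applied conditionally, and (c) follows from $|v_\tau|\le\int_0^\tau e^{-\kappa(\tau-s)}|F_s|\,{\rm d}s$. For (b), (H2) gives $|x_m|^2\prec n$, so we may truncate at $|x_m|^2\le L=n^{1+\varepsilon}$. The matrix Chernoff bound \citep{Tro12} states that independent positive semi-definite $p\times p$ matrices $Y_m$ with $\|Y_m\|\le L$ and $\|\sum_m\E Y_m\|\le\mu$ satisfy ${\rm P}(\|\sum_mY_m\|\ge t)\le p(e\mu/t)^{t/L}$ for $t\ge e\mu$. We take $\mu=O(n)$ and $t=n^{1+2\varepsilon}$.

For deterministic weights $w\in[0,1]^{2n+1}$, define
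\[
U(\theta)=\frac1n\sum_mw_m\varphi_m(x_m^\top\theta)+\rho(\theta;\xi),\qquad
{\rm d}\theta_\tau=-\nabla U(\theta_\tau)\,{\rm d}\tau+\sqrt{2/n}\,{\rm d}B_\tau,\quad\theta_0=0,
\]
where the Brownian motion $B$ is independent of the data. In this subsection, $D_T$ is the value at $w$ minus the value with the weights in $T$ set to zero. The process with those weights set to zero is written $\theta^{(T)}$.

Let $\cD$ be a product of $N$ factors, each either some $\partial/\partial\xi_j$ or some $D_T$, with disjoint blocks $T$. We call $N$ its order and put $\sigma(\cD)=\prod_T(|T|/n)^{1/2}$. We prove, uniformly in $w$, $\xi$ and $\tau$, that
\begin{align}
|\cD\theta_\tau|&\prec\sigma(\cD),\label{N}\\
x_m^\top\cD\theta_\tau&\prec\sigma(\cD)\quad\text{for $m$ in no block of $\cD$}.\label{E}
\end{align}
Since $\cD\theta=\cD\theta^{(m)}+D_m\cD\theta$ and $|x_m|\prec n^{1/2}$, fact (a) shows that
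\begin{align}
\text{\eqref{N} for $\cD$ and for all $D_m\cD$ implies \eqref{E} for $\cD$.}
\label{imp}
\end{align}

\emph{Order zero.} Let ${\rm d}O_\tau=-O_\tau{\rm d}\tau+\sqrt{2/n}\,{\rm d}B_\tau$ with $O_0=0$. Then $|O_\tau|\prec1$ because $p\le Kn$, and so $\nabla U(O_\tau)\prec1$ by (b), (H1) and (H3). The difference $\theta-O$ solves an equation as in (c), with an averaged Hessian of $U$ and with $F=O-\nabla U(O)$. This gives \eqref{N} for $N=0$.

\emph{The equation for positive order.} Suppose that $\cD$ has $k$ blocks. Let $\theta(s)$, $s\in[0,1]^k$, be the multilinear interpolation of the $2^k$ processes obtained by switching these blocks on or off. For smooth $g$, the chain rule gives
\begin{align}
\cD g(\theta)=\int_{[0,1]^k}\sum_{\{P_1,\ldots,P_r\}}\nabla^rg(\theta(s))\big[\cD_{P_1}\theta(s),\ldots,\cD_{P_r}\theta(s)\big]\,{\rm d}s.
\label{chain}
\end{align}
The sum runs over partitions of the $N$ factors. Here $\cD_P$ is the product of the factors in $P$, and $\cD_P\theta(s)$ is a convex combination of the values of $\cD_P\theta$ with the other blocks on or off. The term with $r=1$ is an averaged derivative of $g$ applied to $\cD\theta$. The noise cancels in $\cD\theta$, so applying \eqref{chain} to the drift gives
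\begin{align}
\frac{\rm d}{{\rm d}\tau}\cD\theta=-\Big(H+\frac1n\sum_mw_m\alpha_mx_mx_m^\top\Big)\cD\theta-\frac1n\sum_mw_m\beta_mx_m-\zeta.
\label{ode}
\end{align}
Here $H\succeq\kappa I$ is an average of $\nabla_\theta^2\rho$, and $\alpha_m\in[0,K_2]$ is an average of $\varphi_m''$. The vector $\zeta$ collects the other terms from the prior, including those in which $\xi$-derivatives fall directly on $\rho$. If \eqref{N} holds at lower orders, then $\zeta\prec\sigma(\cD)$ by (H3). By (b) and (c), \eqref{N} for $\cD$ then follows from
\begin{align}
\Big(\sum_m\beta_m^2\Big)^{1/2}\prec n^{1/2}\sigma(\cD).
\label{beta}
\end{align}
There are two kinds of rows.
\begin{itemize}
\item[(i)] Let $m$ lie in no block. Then $\beta_m$ consists of the terms of \eqref{chain} with $r\ge2$ for $g(\theta)=\varphi_m'(x_m^\top\theta)$. It is bounded by a constant times a finite sum of products $\prod_j|x_m^\top\cD_{P_j}\theta|$. In each product, we bound one factor in Euclidean norm over $m$, using (b) and \eqref{N}, and the others in maximum norm. These rows satisfy \eqref{beta} whenever \eqref{E} is known for all but one part of each partition.
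\item[(ii)] Let $m\in T$, where $\cD=D_T\cD'$. The row contributes $\cD'\varphi_m'(x_m^\top\theta)$, with $T$ switched on. If $N=1$, this is $\alpha_mx_m^\top\cD\theta+\beta_m$ with $\beta_m=\varphi_m'(x_m^\top\theta^{(T)})$. If $N\ge2$, use \eqref{chain} for $\cD'$ and substitute $\cD'\theta=\cD\theta+\cD'\theta^{(T)}$ in the term with $r=1$. Then $\beta_m$ is $\alpha_mx_m^\top\cD'\theta^{(T)}$ plus products whose factors have order at most $N-2$; there are no such products if $N=2$. By (a), \eqref{N} for $\cD'$, and \eqref{E} up to order $N-2$, we get $\beta_m\prec\sigma(\cD')$. These rows contribute $|T|^{1/2}\sigma(\cD')=n^{1/2}\sigma(\cD)$, as required.
\end{itemize}
For $N=1$ no products occur, so \eqref{N} holds at order one. By \eqref{imp}, \eqref{E} holds at order zero, and hence $\varphi_m'(x_m^\top\theta_\tau)\prec1$.

\emph{Deleting one observation.} To start the induction, we prove \eqref{E} for $\cD=D_j$ directly. Let $U^\circ$ and $\theta^\circ$ correspond to $w_j=0$, and let $\Gamma_{\tau,s}$ be the solution operator of $\dot v=-\nabla^2U^\circ(\theta^\circ_\tau)v$. It is independent of $z_j$ and has norm at most $e^{-\kappa(\tau-s)}$. Put
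\[
v_\tau=-\frac{w_j}{n}\int_0^\tau\Gamma_{\tau,s}\,x_j\,\varphi_j'(x_j^\top\theta_s)\,{\rm d}s .
\]
Then $|v_\tau|\prec n^{-1/2}$. For $m\ne j$, fact (a) gives $x_m^\top\Gamma_{\tau,s}x_j\prec n^{1/2}e^{-\kappa(\tau-s)}$, so $x_m^\top v_\tau\prec n^{-1/2}$ as well. The error $e=\theta-\theta^\circ-v$ satisfies
\[
\dot e=-\{\nabla U^\circ(\theta)-\nabla U^\circ(\theta^\circ+v)\}-\{\nabla U^\circ(\theta^\circ+v)-\nabla U^\circ(\theta^\circ)-\nabla^2U^\circ(\theta^\circ)v\}.
\]
The first brace is an averaged Hessian times $e$. The norm of the second is at most a constant times
\[
|v|^2+n^{-1}\|X\|\Big\{\sum_{m\ne j}(x_m^\top v)^4\Big\}^{1/2}\prec n^{-1}.
\]
By (c), $|e|\prec n^{-1}$. Therefore $x_m^\top D_j\theta=x_m^\top(v+e)\prec n^{-1/2}$.

\emph{Induction.} Let $\cD$ have order one. For $D_j\cD$, the only products in (i) have one factor $x_m^\top D_j\theta$, for which \eqref{E} was just proved. Hence \eqref{N} holds for $D_j\cD$, and \eqref{imp} gives \eqref{E} for $\cD$. Thus \eqref{E} holds at order one, and consequently \eqref{N} holds at order two. Now let $N\ge3$ and assume \eqref{N} up to order $N-1$. By \eqref{imp}, \eqref{E} holds up to order $N-2$. In any partition, all parts other than a largest one have order at most $\lfloor N/2\rfloor\le N-2$. So (i) and (ii) give \eqref{N} at order $N$. This proves \eqref{N} and \eqref{E} at all orders.

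\emph{Return to the posterior.} Give weight one to $S\subset[2n]$, weight $t$ to $z_0$, and weight zero to the other observations. Let $\mu_t\propto e^{-nU}$. Differentiating the log normalizing constant in $t$ yields
\[
\ell_0(S)=\int_0^1\!\!\int\varphi_0(x_0^\top\theta)\,\mu_t({\rm d}\theta)\,{\rm d}t .
\]
For blocks in $S$, \eqref{chain}, \eqref{E} and (H1) give $\cD\varphi_0(x_0^\top\theta_\tau)\prec\sigma(\cD)$, uniformly in $t$ and $\tau$. The same bound holds when the $\xi$-derivatives are replaced by difference quotients with a small step, since these are averages of derivatives. It persists after averaging over $B$.

For fixed data, $\mu_t$ is the invariant law of the diffusion. Coupling with a stationary solution shows that the law of $\theta_\tau$ tends to $\mu_t$ in quadratic Wasserstein distance. As $\varphi_0$ grows at most quadratically, the averages over $B$ converge to $\int\varphi_0(x_0^\top\theta)\mu_t({\rm d}\theta)$. We apply Fatou's lemma as $\tau\to\infty$ and integrate over $t$. Since $\ell_0$ is smooth in $\xi$ by dominated convergence, a second application of Fatou's lemma, as the step tends to zero, gives $\cD\ell_0(S)\prec\sigma(\cD)$. We arrive at the following theorem.

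\begin{theorem}
\label{th2}
Conditions (H1)--(H3) imply (A1) for any $p\le Kn$. If (A2) also holds, the bias of the cPIIC for $\E\{nG(\hat\xi)\}$ is $O(n^{-1/2+\varepsilon})$. It is $O(n^{-1+\varepsilon})$ if $\xi_n^*$ is bounded away from the boundary of $\Xi$, or if $\xi$ is fixed.
\end{theorem}

\subsection{Closed form in fixed dimension, including sparse estimation}
\label{sec3_4}
Assume (F1)--(F3). For a smooth function $u$ of $\theta$, put
\[
\Phi[u]=-\log\int_\Theta e^{-n(u+\rho)}{\rm d}\theta,\qquad m[u]=\min_\Theta(u+\rho).
\]
We first show that the Laplace approximation can be differentiated. Precisely, there is $\delta>0$ with the following property. If $\|u-\E\psi\|_{C^2}\le\delta$, then each mixed derivative of positive order of $m$ or of $\Phi-nm$, in $\xi$ and in directions $u_1,\ldots,u_k$, is at most
\begin{align}
K\prod_{b=1}^k\|u_b\|_{C^M}
\label{lap}
\end{align}
in absolute value. Here $M$ depends only on the order, and $K$ depends on the order and on a bound for $\|u\|_{C^M}$.

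By multilinearity we may take $\|u_b\|_{C^M}=1$. Let $F=u+\sum_bt_bu_b+\rho$ with $t$ near zero, and write $m=\min F$. For small $\delta$, condition (F3), compactness and the implicit function theorem show that $F$ has a unique minimizer. It has inactive set $\cJ$, it is smooth in $(\xi,t)$ with bounded derivatives, and $F$ grows at least quadratically away from it. This proves the claim for $m$.

Split $\int e^{-n(F-m)}$ by a smooth cutoff around the minimizer. The outer part and its derivatives are exponentially small. In the inner part, fix the signs of the inactive coordinates and write
\[
F(\theta)=F(\theta^{\rm act})+\sum_{j\in\cJ}|\theta_j|a_j(\theta),
\]
where $\theta^{\rm act}$ is $\theta$ with those coordinates set to zero. The $a_j$ are smooth and positive near the minimizer. Use $v_j=|\theta_j|a_j(\theta)$ and Morse coordinates $\omega$ for $F(\theta^{\rm act})$ as new variables. For a sufficiently narrow cutoff, this change of variables is uniformly invertible and smooth in $(\xi,t)$. The inner part becomes a finite sum of integrals
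\[
\int_{v\ge0}A(\omega,v;\xi,t)\exp\Big\{-n\Big(|\omega|^2/2+\sum_jv_j\Big)\Big\}{\rm d}\omega\,{\rm d}v,
\]
where $A\ge0$ has bounded derivatives and is bounded below near the origin. Hence $n^{(p+|\cJ|)/2}\int e^{-n(F-m)}$ is bounded below and has bounded derivatives. Taking logarithms proves \eqref{lap}.

Now $D_{T_1}\cdots D_{T_k}\ell_0(S)$ is an integral, over a unit cube, of the derivative of $\Phi$ in the directions $\psi_0/n$ and $n^{-1}\sum_{i\in T_b}\psi_i$. Their norms are $\Op(n^{-1})$ and $\Op(|T_b|/n)$. By \eqref{burk} and the Sobolev inequality, averages of order $n$ terms $\psi_i$ are within $\Op(n^{-1/2})$ of $\E\psi$ in every $C^M$. The blocks contain at most $2\eta n$ observations. So for small $\eta$, on an overwhelming event, all functions $u$ on the cube are within $\delta$ of $\E\psi$ in $C^2$ and bounded in $C^M$. Off this event, $|\ell_0|\le\sup|\psi_0|$, and its $\xi$-derivatives are polynomially bounded in $n$, being polynomials in posterior moments of derivatives of $n\rho$. Thus
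\[
\partial_\xi^aD_{T_1}\cdots D_{T_k}\ell_0(S)\prec\prod_b|T_b|/n,
\]
which implies (A1).

It remains to identify the penalty. Let $\hat\theta_\xi$ be the posterior mode. In the active coordinates at $\hat\theta_\xi$, let $s_i$ be the gradient of $\psi_i$ and let $\hat I_1$ be the Hessian of $n^{-1}\sum_i\psi_i+\rho$. Let $\bar s$ and $\hat I_2$ be the sample mean and covariance of the $s_i$. The first derivative of $m$ in the direction $\psi_i$ is $\psi_i(\hat\theta_\xi)$, and its second derivative in the directions $\psi_i,\psi_j$ is $-s_i^\top\hat I_1^{-1}s_j$. By \eqref{lap}, on an overwhelming event and in every $C^k(\Xi)$,
\begin{gather*}
c_i=\psi_i(\hat\theta_\xi)+\Op(n^{-1}),\qquad h_{ij}=-n^{-1}s_i^\top\hat I_1^{-1}s_j+\Op(n^{-2}),\\
C-\TL=n^{-1}\sum_is_i^\top\hat I_1^{-1}s_i+\Op(n^{-1}).
\end{gather*}
The last line uses that the $i$th term of $\TL-C$ is the second difference of $\Phi$ in the direction $\psi_i/n$. With ${\rm PIIC}=\TL+\tr(\hat I_1^{-1}\hat I_2)$, we obtain
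\begin{align}
C+b_1={\rm PIIC}+\Op(n^{-1}),\qquad \Delta_i=\psi_i(\hat\theta_\xi)-s_i^\top\hat I_1^{-1}\bar s+\Op(n^{-1}).
\label{equiv}
\end{align}

Let $s_\xi(z)$ be the active gradient of $\psi(z,\cdot)$ at $\theta_\xi^*$, and let $I_2$ be its covariance. Put $R_\infty(\xi)=\E\psi(z,\theta_\xi^*)$ and $g(z)=\nabla_\xi\psi(z,\theta_\xi^*)$, and define
\begin{align}
J_1=\nabla^2R_\infty,\qquad J_2=\E(gg^\top),\qquad J_3=\E\big[\nabla_\xi\{s_\xi(z)^\top I_1^{-1}\E s_\xi\}\,g(z)^\top\big].
\label{J}
\end{align}
The matrices $J_1$ and $J_2$ are the limits of those of \citet{Nin21}. By the implicit function theorem, $\hat\theta_\xi,\hat I_1,\hat I_2,\bar s$ and their $\xi$-derivatives are within $\Op(n^{-1/2})$ of their population versions. Likewise $R_n-R_\infty\prec n^{-1/2}$ in $C^2$.

Suppose that $R_\infty$ has a unique minimizer $\xi^*$, that it is interior, and that $J_1$ is positive definite there. Then (A2) holds and $\hat\xi-\xi^*\prec n^{-1/2}$. Inserting these expansions into \eqref{explicit} gives
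\[
{\rm cPIIC}-\TL(\hat\xi)=\tr(I_1^{-1}I_2)+\tr\{J_1^{-1}(J_2-J_3)\}+\Op(n^{-1/2})
\]
with the matrices evaluated at $\xi^*$. By \eqref{equiv}, $Q={\rm PIIC}-C$ is admissible in Theorem \ref{th1}. For its selector $\tilde\xi$, \eqref{other} and $\nabla(C-\TL)\prec1$ give $\TL(\tilde\xi)-\TL(\hat\xi)\prec n^{-1}$. Taking expectations and using Theorem \ref{th1}, also with $\Xi$ a single point, proves the last theorem.

\begin{theorem}
\label{th3}
Conditions (F1)--(F3) imply (A1), and for each fixed $\xi$,
\[
\E\{nG(\xi)-\TL(\xi)\}=\tr(I_1^{-1}I_2)+O(n^{-1/2+\varepsilon}).
\]
Suppose further that $R_\infty$ has a unique minimizer $\xi^*$, interior to $\Xi$, at which $J_1$ is positive definite. Then the cPIIC has bias $O(n^{-1+\varepsilon})$. If $\tilde\xi$ minimizes either $C$ or the PIIC, then, with the matrices in \eqref{J} evaluated at $\xi^*$,
\[
\E\{nG(\tilde\xi)-\TL(\tilde\xi)\}=\tr(I_1^{-1}I_2)+\tr(J_1^{-1}J_2)-\tr(J_1^{-1}J_3)+O(n^{-1/2+\varepsilon}).
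\]
\end{theorem}

The last trace is present even in the most favorable case. Suppose that the model is correct and that $\theta^*_{\xi^*}$ is the true parameter, so that $\E s_{\xi^*}=0$ and $I_2$ is the active Hessian of $\E\psi$. Let $Z$ be the Jacobian in $\xi$ of the active part of $\theta_\xi^*$. Then
\[
J_1=J_2=Z^\top I_2Z,\qquad J_3=Z^\top I_2I_1^{-1}I_2Z.
\]
Since $J_1$ is positive definite, so is $J_3$. Thus \eqref{old} is strictly too large in every such problem.

\section{Examples}
\label{sec4}
\emph{Normal mean.} Let $z\sim{\rm N}(\mu,1)$, let the model be ${\rm N}(\theta,1)$, and let $\rho=\lambda(\theta-\xi)^2/2$. Restrict $\theta$ and $\xi$ to a compact interval with $\mu$ in its interior. The conditions of \citet{Nin21} and of Theorem \ref{th3} then hold. We have $I_1=1+\lambda$, $I_2=1$, $J_2=J_1$ and $J_3=J_1/(1+\lambda)$. Theorem \ref{th3} gives the limiting bias $1$, and \eqref{old} gives $1+1/(1+\lambda)$.

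Without the restriction, the value can be checked exactly. The PIIC selects $\xi=\bar z$, and the predictive distribution is ${\rm N}(\bar z,1+v)$ with $v=1/\{n(1+\lambda)\}$. The bias is $\{(n+1)-(n-1)\}/\{2(1+v)\}=1/(1+v)$.

This model also shows that the exponent $-1$ in Theorem \ref{th1} cannot be improved for the cPIIC. Fix $\xi=0$ and $\lambda=1$. Up to a constant, $R_m$ is $\mu^2/\{2(1+m/n)^2\}$ plus $n^{-1}$ times a smooth function of $(m/n,1/n)$. Hence the bias is
\[
n(R_n-R_{n-1})-(n-1)(R_{n-1}-R_{n-2})=\mu^2/(16n)+O(n^{-2}).
\]

\emph{Scale hyper-parameters with fixed $p$.} For group-wise normal or Laplace priors, parametrized by precisions or rates, $\rho(\theta;t\xi)=t\rho(\theta;\xi)$ up to terms free of $\theta$. Let $0<t<t'$. Write down the optimality of $\theta^*_{t\xi}$ against $\theta^*_{t'\xi}$ and the reverse inequality, and add them with weights $t'$ and $t$. This gives $R_\infty(t\xi)\le R_\infty(t'\xi)$. A unique interior optimum is therefore impossible.

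\emph{Scale hyper-parameter with $p/n\to\gamma>0$.} Let $x\sim{\rm N}(0,I)$ and $y\mid x\sim{\rm N}(x^\top\theta^\dagger,1)$ with $|\theta^\dagger|=1$. Use the unit-variance linear model and $\rho=\xi|\theta|^2/2$, with $\gamma$ interior to $\Xi\subset(0,\infty)$. Conditions (H1)--(H3) hold. With $X$ now the training design and $\hat\theta_\xi$ the ridge estimator, the predictive distribution is
\[
{\rm N}\big(x^\top\hat\theta_\xi,\ 1+x^\top(X^\top X+n\xi I)^{-1}x\big).
\]
Let $\nu$ be the Marchenko--Pastur limit of the spectrum of $X^\top X/n$. The excess predictive variance and $\E|\hat\theta_\xi-\theta^\dagger|^2$ have the standard limits \citep{HasMRT22}
\[
v(\xi)=\int\frac{\gamma}{t+\xi}\,\nu({\rm d}t),\qquad e(\xi)=\int\frac{\xi^2+\gamma t}{(t+\xi)^2}\,\nu({\rm d}t).
\]
Hence $2R_n\to\log\{2\pi(1+e)\}+r-\log r$, where $r=(1+e)/(1+v)$. The convergence is in $C^2$ by Vitali's theorem, because the $R_n$ are holomorphic and locally uniformly bounded on ${\rm Re}\,\xi>0$. We have $e'(\xi)=2(\xi-\gamma)\int t(t+\xi)^{-3}\nu({\rm d}t)$ and $r(\gamma)=1$. So $\gamma$ is the unique minimizer, and it is non-degenerate. Thus (A2) holds with an interior optimum, and the cPIIC has bias $O(n^{-1+\varepsilon})$.

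In contrast, consider the PIIC with $\xi$ fixed at $\gamma$. The leverages tend to $h=v/(1+v)$. Each residual is one minus its leverage times the leave-one-out residual, so its second moment tends to $(1-h)^2(1+e)=1-h$. The penalty $\tr(\hat I_1^{-1}\hat I_2)$ is the sum of leverages times squared residuals, up to a term with bounded mean. Therefore
\[
\frac{\E\,{\rm PIIC}}{n}\to\frac12\log\{2\pi(1+h)\}+\frac{1-h}{2(1+h)}+h(1-h),\qquad R_n\to\frac12\log\frac{2\pi}{1-h}+\frac12 .
\]
The PIIC thus underestimates the total risk by
\[
n\Big\{-\frac12\log(1-h^2)+\frac{h^3}{1+h}+o(1)\Big\},
\]
which is of exact order $n$.

\section{Extension}
\label{sec5}
The proofs of the three theorems never use that $e^{-\psi(z,\theta)}$ integrates to one in $z$. They therefore cover the inverse probability weighted predictive distribution of \citet[Section 6]{Nin21}. With treatment indicators $t^{(h)}$ and known propensity scores $e^{(h)}(x)$, one takes
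\[
\psi(z,\theta)=-\sum_h\frac{t^{(h)}}{e^{(h)}(x)}\log f^{(h)}(y^{(h)}\mid\theta).
\]
If the propensity scores are bounded away from zero, the weight is bounded and free of $\theta$. It then preserves (F1) and (H1), where in (H1) the weight is regarded as part of $y$. The three theorems hold for the weighted risk, with (A2) and (F3) read for this $\psi$.

\section{Conclusion}
\label{sec6}
Selecting a hyper-parameter adds $\tr\{J_1^{-1}(J_2-J_3)\}$, and not $\tr(J_1^{-1}J_2)$, to the bias of the training loss under an intensified prior. The cPIIC includes this correction in fixed dimension. Without any change of form, it remains unbiased up to $O(n^{-1+\varepsilon})$ at an interior optimum when $p$ is of order $n$.

Three questions are left open. In proportional dimension, our coupling requires a smooth strongly log-concave prior, so Laplace priors need a different proof of (A1). Condition (A2) excludes flat risks and tied optima, where the selected hyper-parameter can jump. Finally, our results concern exact posterior expectations, and the Monte Carlo error in evaluating the pair terms $h_{ij}$ has not been studied here.

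\end{document}
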